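# How Far from the DCT Can a DCT+ Be? Sharp Limits on Low-Rank Updates of an Eigenbasis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds how much a rank-$k$ update can change a graph Fourier transform (GFT). We consider a symmetric $n\times n$ matrix whose eigenvalues have multiplicity at most $k$, such as the Laplacian of the path graph, and the orthogonal matrix $Q$ relating its eigenbases before and after the update. Our central result is that the $(j+1)$th singular value of the entrywise square of $Q$ is at least $1-2kj/n$, regardless of eigenvalue gaps and update strength. Over all base matrices, this is sharp whenever $n/(jk)$ is an integer larger than one and a Hadamard matrix of order $k$ exists. In particular, making the two bases mutually unbiased takes rank $n/2$. For rank-one updates with simple spectra, we find the exact maximum of the entrywise $\ell_1$ norm of $Q$; the passage from the DCT to the DST-IV attains it to leading order. We also show that $O(kn/\epsilon)$ entries hold all but a fraction $\epsilon$ of the energy of $Q$, and that the spectral entropy of an isotropic random unit signal changes by at most $\log k+O(1)$ on average.

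**Keywords:** Graph Fourier transform, DCT+, Cauchy matrices, low-rank updates, eigenvector localization, Blaschke products.

## 1. Introduction

Adding a self-loop or an edge to a graph is a rank-one update of its Laplacian. Fernández-Menduiña, Pavez and Ortega [1] showed that the GFT after such an update is the original GFT followed by an orthogonal Cauchy-like matrix [2, 3]. For the path graph, whose GFT is the discrete cosine transform (DCT), they named the resulting family DCT+ and gave fast algorithms for it. Cauchy factors have since been sparsified for video coding [4], chained to factor general GFTs [5], and used to factor the Karhunen–Loève transform of AR(1) sources [6]. These works study the cost of the factor. We ask how much the factor can do: *how different from the DCT can a DCT+ be?*

Existing tools give only partial answers. Davis–Kahan bounds [7] need an update that is small compared with the eigenvalue gaps, whereas a self-loop of weight one already exceeds the gaps of a long path. Displacement structure bounds the numerical rank of submatrices with separated nodes [8], but the nodes of a Cauchy factor interlace. The closest result we know is due to Fasino, Furchì, Loi and Serra-Capizzano [9]. They prove that orthogonal Cauchy-like matrices cannot asymptotically diagonalize Toeplitz matrices, in normalized Frobenius norm, if the symbol is real and continuous and the largest measure of its level sets is below $1/16$. Their argument involves the largest entries of the columns, and it is a precedent for localization in the rank-one case.

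Moreover, no bound holds for individual vectors, because every signal is a basis vector of some DCT+ (Remark 1). In this paper, we show that the basis as a whole is nevertheless tightly constrained. We allow any rank $k$ and any symmetric base matrix whose eigenvalues have multiplicity at most $k$.

Our main result concerns the doubly stochastic matrix $P$ of squared inner products between the two bases. We prove that $\sigma_{j+1}(P)\ge 1-2kj/n$ (Theorem 3.1). It follows that an updated eigenvector is spread over at most $6k$ original ones, in harmonic mean, and that unbiased bases need rank at least $n/2$ (Corollary 3.2). The inequality is a matrix analogue of the Hersch–Payne–Schiffer bound for Steklov eigenvalues [10]. As in that problem [11], it is approached by configurations that split into $j$ equal pieces. To the best of our knowledge, it is new even for $j=k=1$.

For rank-one updates with simple spectra, we identify the densest Cauchy factor in the $\ell_1$ sense: it is a half-sample shift (Theorem 3.3). Within DCT+, the DST-IV used in video coding [12] reaches this maximum to leading order.

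For general $k$, we bound the error of sparse approximation (Theorem 3.4) and the change in spectral entropy (Theorem 3.5), both optimally up to constants. For the path graph, the significant entries lie in a fixed band, and we estimate the leakage block that appears in the pruning bound of [1] (Theorem 3.6). Finally, a product of Cauchy factors needs $\Omega(\log n)$ terms to equal the DCT matrix, even if the eigenvalues are chosen afresh for each factor (Corollary 4.5).

**Notation.** Logarithms are natural, $\mathrm i$ is the imaginary unit, and $\circ$ between matrices is the entrywise product. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Q\|_1=\sum_{i,l}|Q_{il}|$. Hadamard matrices are normalized to be orthogonal.

## 2. Preliminaries

**Definition 2.1 ($k$-transition).** Let $1\le k\le n$. Let $\tilde L=U\operatorname{diag}(\lambda)U^\top$ and $L=X\operatorname{diag}(\mu)X^\top$ be real symmetric $n\times n$ matrices, with $U$ and $X$ orthogonal. Assume that $\operatorname{rank}(L-\tilde L)\le k$ and that every eigenvalue of $\tilde L$ has multiplicity at most $k$. Then $Q\doteq X^\top U$ is a *$k$-transition*, and $P\doteq Q\circ Q$ is its *overlap matrix*.

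Some restriction on multiplicities is necessary, since $L=\tilde L=0$ would allow every orthogonal $Q$. The order of the eigenvalues and the basis of each eigenspace are arbitrary. Eigenvalues of $L$ have multiplicity at most $2k$, because an eigenspace of $L$ meets $\ker(L-\tilde L)$ inside an eigenspace of $\tilde L$.

The Laplacian of the path has the simple eigenvalues $\lambda_l=2-2\cos(\pi(l-1)/n)$, so all its rank-$k$ updates are covered. For $k=1$, $Q$ is the Cauchy factor of [1]. If the DCT coefficients of a signal are uncorrelated with variances $p$, its DCT+ coefficients have variances $Pp$.

**Definition 2.2 (Spectral entropy).** For a probability vector $p$, let $h(p)=-\sum_l p_l\log p_l$. For a unit vector $s$, let $H(s)=h(s_1^2,\dots,s_n^2)$. Thus $e^{H(s)}$ is the effective number of nonzero coefficients of $s$.

### 2.1. The half-sample shift

Our extremal examples are built from the $m\times m$ matrix
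$$
(F_m)_{il}\doteq\frac{1}{m\sin\big(\pi(i-l+\tfrac12)/m\big)} .
$$

**Proposition 2.3.** *The matrix $F_m$ is the transition of a pair $\Lambda$, $\Lambda+vv^\top$ with simple spectra, where $\Lambda$ is diagonal and $v$ has no zero entries. The singular values of $F_m\circ F_m$ are $|1-2d/m|$, for $d=0,\dots,m-1$.*

*Proof.* Let $\alpha_l=\pi(l-\frac34)/m-\frac\pi2$, $\beta_i=\alpha_i+\frac{\pi}{2m}$, and $e(\theta)=m^{-1/2}(e^{\mathrm i(2r-m-1)\theta})_{r=1}^m$. Both $\{e(\alpha_l)\}$ and $\{e(\beta_i)\}$ are orthonormal bases, and $e(\beta_i)^*e(\alpha_l)=(-1)^{i-l}(F_m)_{il}$. Hence $F_m$ is orthogonal.

Let $\Lambda=\operatorname{diag}(\tan\alpha_l)$ and $M=\operatorname{diag}(\tan\beta_i)$. Then $MF_m-F_m\Lambda$ has entries $1/(m\cos\beta_i\cos\alpha_l)$. Thus $F_m^\top MF_m-\Lambda$ is symmetric of rank one. Its trace is positive, so it equals $vv^\top$, and $v$ has no zero entries because $F_mvv^\top$ has none.

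Finally,
$$
(F_m)_{il}^2=\frac1m\sum_{|d|<m}\Big(1-\frac{|d|}m\Big)e^{2\mathrm id(\beta_i-\alpha_l)} .
$$
This matrix is circulant. Combining the terms $d$ and $d-m$ gives the eigenvalues $e^{\mathrm i\pi d/m}(1-2d/m)$. ∎

## 3. Main results

In the following, $Q$ is an $n\times n$ $k$-transition and $P$ is its overlap matrix. Since $P$ is doubly stochastic, $\sigma_1(P)=1$. The first result shows that the remaining singular values cannot fall quickly.

**Theorem 3.1.** *For $j=0,\dots,n-1$,*
$$
\sigma_{j+1}(P)\ \ge\ 1-\frac{2kj}{n}. \tag{1}
$$
*Suppose that $j\geq1$, that $n/(jk)\ge2$ is an integer, and that a Hadamard matrix of order $k$ exists. Then the right-hand side is the infimum of $\sigma_{j+1}(P)$ over all $k$-transitions, even if both spectra are required to be simple.*

The participation ratio $1/\sum_l Q_{il}^4$ measures how many original eigenvectors take part in the $i$th updated one. Theorem 3.1 bounds the harmonic mean of these ratios.

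**Corollary 3.2.** *We have $\frac1n\sum_{i,l}Q_{il}^4\ge \frac1{6k}$. If the bases are mutually unbiased, that is, $|Q_{il}|=n^{-1/2}$ for all $i,l$, then $k\ge n/2$.*

For rank-one updates, the densest transition can be found exactly.

**Theorem 3.3.** *Let $k=1$ and let both spectra be simple. Then*
$$
\|Q\|_1\le\sum_{r=1}^n\csc\frac{(2r-1)\pi}{2n}=\frac2\pi\,n\log n+O(n),
$$
*with equality if and only if $Q=F_n$ up to permutations and sign changes of rows and columns. The transition from the DCT to the DST-IV has $\|Q\|_1=\frac2\pi n\log n+O(n)$.*

For comparison, a Hadamard matrix has $\ell_1$ norm $n^{3/2}$. The next theorem controls almost all the energy $\|Q\|_F^2=n$, for every rank.

**Theorem 3.4.** *For every integer $m\ge1$, keeping at most $5mkn$ entries of $Q$ and setting the rest to zero gives a matrix $\hat Q$ with $\|Q-\hat Q\|_F^2\le 12n/m$. Conversely, if $k\mid n$, $2mk\le n$, and a Hadamard matrix of order $k$ exists, there is a $k$-transition for which every matrix with at most $mkn$ nonzero entries has squared error at least $n/(\pi^2m)$.*

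We now turn from the basis to signals. Here $s$ holds the coefficients in the original transform domain, and $Qs$ those in the updated one.

**Theorem 3.5.** *Let $s$ be a random unit vector with $\mathbb E[ss^\top]\preceq(\kappa/n)I$. Then*
$$
\mathbb E\,|H(Qs)-H(s)|\le\log k+116\,\kappa .
$$
*If a Hadamard matrix of order $k$ exists and $n=2k$, the left-hand side can equal $\log 2k$ with $\kappa=1$.*

For bounded $\kappa$, the update therefore changes the effective number of coefficients by a factor $O(k)$, in geometric mean. We have not optimized the constant $116$, and the statement is of asymptotic interest. For the path graph, the position of the significant entries does not depend on the update.

**Theorem 3.6.** *Let $\tilde L$ be the Laplacian of the path graph, and sort $\lambda$ and $\mu$ increasingly. For integers $w\ge1$ and $k\le c\le n$,*
$$
\sum_{|i-l|\ge w}Q_{il}^2\le\frac{21kn}{w},\qquad\quad \sum_{l\le c<i}Q_{il}^2\le k\Big(9+22\log\frac ck\Big).
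$$

The second sum is the squared Frobenius norm of the leakage block in the pruning theorem of [1], when $c$ coefficients are retained. Logarithmic growth of this kind is familiar from Anderson's orthogonality catastrophe [13]. Here the bound is uniform over all updates of rank at most $k$.

**Remark 1.** The averaging in these results cannot be dropped. Given a unit vector $x$, choose $t\ne x^\top\tilde Lx$ and let $v=(\tilde L-tI)x$. Then $x$ is an eigenvector of $\tilde L-vv^\top/(v^\top x)$.

## 4. Proofs and extensions

The update may be arbitrarily large, so we replace $L$ and $\tilde L$ by unitary functions of them. For $x_0\in\mathbb R$ and $r>0$, let $\phi(t)=(t-x_0-\mathrm ir)/(t-x_0+\mathrm ir)$. It maps $\mathbb R$ injectively into the unit circle. A *Blaschke product of degree $d\ge0$* is a unimodular constant times $d$ factors $(z-\xi)/(1-\bar\xi z)$ with $|\xi|<1$.

**Lemma 4.1.** *Let $g$ be a Blaschke product of degree $d$, and let $\psi(t)=g(\phi(t))$. Then $\psi(L)$ and $\psi(\tilde L)$ are unitary, and their difference has rank at most $kd$.*

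*Proof.* Each factor of $\psi$ is a Möbius map of modulus one on $\mathbb R\cup\{\infty\}$. It therefore has the form $a+b/(t-p)$ with $p\notin\mathbb R$. By the resolvent identity, its values at $L$ and $\tilde L$ differ by a matrix of rank at most $k$. Telescoping the product proves the claim. ∎

For a compact interval $J$ of positive length, let $J^*$ be the open interval with the same center and three times the length.

**Lemma 4.2.** *The sum of $P_{il}$ over all pairs such that one of $\mu_i,\lambda_l$ lies in $J$ and the other lies outside $J^*$ is at most $4k$.*

*Proof.* The matrix $\phi(L)-\phi(\tilde L)$ has rank at most $k$ and norm at most $2$. Hence
$$
\sum_{i,l}P_{il}\,|\phi(\mu_i)-\phi(\lambda_l)|^2=\|\phi(L)-\phi(\tilde L)\|_F^2\le4k .
$$
Let $x_0$ be the center of $J$, and let $r=\sqrt3\,|J|/2$. Writing $t=x_0+r\tan\theta$ gives $\phi(t)=-e^{2\mathrm i\theta}$. We have $|\theta|\le\pi/6$ on $J$ and $\pi/3\le|\theta|<\pi/2$ outside $J^*$. For the pairs in the statement, the two angles differ by an amount in $[\pi/6,2\pi/3]$, so $|\phi(\mu_i)-\phi(\lambda_l)|\ge1$. ∎

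All optimality claims, and the statement about the DST-IV, are proved in Section 5.

### 4.1. Proofs of Theorem 3.1 and Corollary 3.2

We need a test vector that is orthogonal to $j$ prescribed vectors and comes from a Blaschke product of degree at most $j$. Applying the Borsuk–Ulam theorem to Blaschke products is an idea of Fisher and Micchelli [14]. Our points lie on the circle, where a zero may escape to one of them, so we keep track of the degree that is lost.

**Lemma 4.3.** *Let $\zeta_1,\dots,\zeta_n$ lie on the unit circle, and let $\mathcal W\subset\mathbb C^n$ be a subspace of dimension $j\ge1$. There exist a vector $y\perp\mathcal W$ with all $|y_l|\le1$, a Blaschke product $g$ of degree $d\le j$, and a set $\Omega$ of at most $j-d$ points, such that $y_l=g(\zeta_l)$ whenever $\zeta_l\notin\Omega$.*

*Proof.* For nonzero $a=(a_0,a')\in\mathbb C^{p+1}$, define $g_a$ by recursion on $p$, following Schur's algorithm. Let $\tau=a_0/\|a\|$. If $a'$ is empty or zero, set $g_a=\tau$. Otherwise, set
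$$
g_a(z)=\frac{\tau+z\,g_{a'}(z)}{1+\bar\tau z\,g_{a'}(z)} .
$$
By induction, $g_a$ is a Blaschke product of degree at most $p$, and $g_{-a}=-g_a$. For fixed $|z|<1$, the value $g_a(z)$ is continuous in $a$. Where $a'\ne0$, this follows by induction. Where $a'=0$, it follows from $|g_a(z)-\tau|\le(1-|\tau|^2)/(1-|z|)$.

Fix $0<\rho<1$ and take $p=j$. Projecting $(g_a(\rho\zeta_l))_{l=1}^n$ onto $\mathcal W\cong\mathbb R^{2j}$ defines an odd continuous map on the sphere $S^{2j+1}$. By the Borsuk–Ulam theorem, it vanishes at some $a(\rho)$.

Let $\rho\to1$ along a sequence on which the degree of $g_{a(\rho)}$ is constant and on which its unimodular constant, its zeros, and the vector $(g_{a(\rho)}(\rho\zeta_l))_l$ converge. Call the limit vector $y$. Suppose that $d$ zeros have limits in the open disk, and let $\Omega$ be the set of limits of the others. If a zero tends to $\omega\in\Omega$ and $\zeta\ne\omega$, the value of its factor at $\rho\zeta$ tends to the constant $-\omega$. These constants, the limiting unimodular constant, and the other $d$ factors form the required $g$. ∎

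To prove (1), let $j\ge1$, and let $\mathcal W$ be spanned by the first $j$ right singular vectors of $P$. Apply Lemma 4.3 to $\zeta_l=\phi(\lambda_l)$. Let $\psi(t)=g(\phi(t))$ and $Y=U\operatorname{diag}(y)U^\top$.

Each point of $\Omega$ equals $\zeta_l$ for at most $k$ indices $l$. Hence $Y-\psi(\tilde L)$ has rank at most $k(j-d)$. By Lemma 4.1, $Y-\psi(L)$ has rank at most $kj$. Thus $I-\psi(L)^*Y$ has rank at most $kj$ and norm at most $2$, and its trace has modulus at most $2kj$. We obtain
$$
n-2kj\le\big|\operatorname{tr}\big(\psi(L)^*Y\big)\big|=\Big|\sum_i\overline{\psi(\mu_i)}\,(Py)_i\Big|\le\sqrt n\,\|Py\|\le n\,\sigma_{j+1}(P),
$$
where the last step uses $y\perp\mathcal W$ and $\|y\|\le\sqrt n$. This proves (1).

Corollary 3.2 now follows. First,
$$
\sum_{i,l}Q_{il}^4=\sum_{j=0}^{n-1}\sigma_{j+1}(P)^2\ge\int_0^{n/(2k)}\Big(1-\frac{2kt}{n}\Big)^2dt=\frac n{6k}.
$$
Second, for unbiased bases $P$ has rank one, and (1) with $j=1$ gives $k\ge n/2$. (The case $n=1$ is trivial.) ∎

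### 4.2. Proof of Theorem 3.3

Negating both matrices if necessary, write $L=\tilde L+vv^\top$, and sort both spectra increasingly. Assume first that $z=U^\top v$ has no zero entries. Then $\lambda_1<\mu_1<\dots<\lambda_n<\mu_n$ and $Q_{il}=a_iz_l/(\mu_i-\lambda_l)$ for some $a_i\neq0$ [1, 2].

After sign changes of rows and columns, $Q$ has the sign pattern $S$, where $S_{il}=1$ for $i\ge l$ and $S_{il}=-1$ for $i<l$. Therefore
$$
\|Q\|_1=\operatorname{tr}(S^\top Q). \tag{2}
$$
Eigenvectors of simple eigenvalues vary continuously, so (2) holds for every $v$ with a suitable choice of signs.

We maximize (2) over all orthogonal matrices, as in the study of almost Hadamard matrices [15]. The maximum is the sum of the singular values of $S$. If $S$ is invertible, it is attained only at the orthogonal polar factor of $S$.

Let $Z$ be the negacyclic shift, with $Z_{l+1,l}=1$ and $Z_{1,n}=-1$. Then $Z^n=-I$ and $S=I+Z+\dots+Z^{n-1}=2(I-Z)^{-1}$. Since $Z$ is orthogonal with eigenvalues $e^{\mathrm i\pi(2r-1)/n}$, the singular values of $S$ are $\csc((2r-1)\pi/(2n))$. Finally, $F_n$ is orthogonal, has the sign pattern $S$, and has $\ell_1$ norm equal to the sum of these numbers. It is therefore the unique maximizer. ∎

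### 4.3. Proofs of Theorem 3.4 and Theorem 3.5

#### 4.3.1. Peeling the spectrum

Give row $i$ a label located at $\mu_i$, and column $l$ a label located at $\lambda_l$. No point carries more than $3k$ labels. Sort all $2n$ labels by location and cut them into consecutive *cells* of $k$ labels, the last possibly smaller. There are $N\le3n/k$ cells.

**Lemma 4.4.** *For every integer $m\ge12$, there are sets of cells $T_b$ and disjoint sets of matrix positions $\mathcal K_b$ with the following properties.*

1. *Both labels of every position in $\mathcal K_b$ belong to cells of $T_b$.*
2. *$|T_b|\le4m$ and $\sum_b|T_b|\le4N$.*
3. *The union $\mathcal K(m)=\bigcup_b\mathcal K_b$ has at most $5mkn$ positions, and contains all positions if $m>N$.*
4. *$\sum_{(i,l)\notin\mathcal K(m)}P_{il}\le12n/m$.*

*Proof.* While at least $m$ cells remain, choose a set $G_b$ of $m$ remaining cells whose labels span the shortest interval $J$. This interval has positive length, since $G_b$ holds more than $3k$ labels. Let $T_b$ be the set of remaining cells with a label in $J^*$. Let $\mathcal K_b$ consist of the positions with one label in $G_b$ and the other in $T_b$. Then remove $G_b$. When fewer than $m$ cells remain, perform a last round in which both $G_b$ and $T_b$ consist of all remaining cells.

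Cover $J^*$ by three adjacent half-open intervals of length $|J|$. By the minimality of $J$, each wholly contains at most $m-1$ remaining cells. Each of their four endpoints splits at most one cell. Hence $|T_b|\le3m+1$ in every round. Also $|T_b|\le4|G_b|$, which proves property 2.

If $G_b$ holds $u\le mk$ labels, then
$$
|\mathcal K_b|\le u^2/4+u(2m+1)k\le\tfrac52\,mku .
$$
The values of $u$ sum to $2n$, which proves property 3.

Consider a position outside $\mathcal K(m)$ and the first round in which one of its labels is removed. This is not the last round. One label then lies in $J$, and the other lies outside $J^*$. By Lemma 4.2, each of the at most $N/m$ such rounds loses at most $4k$. The total loss is at most $4kN/m\le12n/m$. ∎

The upper bound in Theorem 3.4 follows by keeping the entries in $\mathcal K(m)$. For $m<12$, take $\hat Q=0$.

#### 4.3.2. Reduction to cell energies

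Let $y=Qs$, so that $\mathbb E[yy^\top]\preceq(\kappa/n)I$ as well. For a cell $\gamma$, let $p_\gamma$ be the sum of $s_l^2$ over its column labels, and let $q_\gamma$ be the sum of $y_i^2$ over its row labels. Cells hold at most $k$ labels, so both $H(s)-h(p)$ and $H(y)-h(q)$ lie in $[0,\log k]$. Hence
$$
|H(s)-H(y)|\le\log k+|h(p)-h(q)| .
$$
Write $q(i)$ and $p(l)$ for the energies of the cells containing row $i$ and column $l$. Define the linear functional
$$
D(E)=\sum_{i,l}E_{il}\,y_is_l\,\big(\log q(i)-\log p(l)\big),
$$
omitting the terms with $y_is_l=0$. Since $Qs=y$ and $Q^\top y=s$, we have $h(p)-h(q)=D(Q)$.

#### 4.3.3. Summing over scales

We claim that every fixed matrix $E$ supported on $\mathcal K(m)$ satisfies
$$
\mathbb E|D(E)|\le\sqrt{24}\,\kappa\,\log(33m)\,\|E\|_F/\sqrt n. \tag{3}
$$

First, a probability vector $\pi$ with at most $M$ entries satisfies
$$
\Big(\sum_r\pi_r\log^2\pi_r\Big)^{1/2}\le\log M+\sqrt2 .
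$$
Indeed, the entries below $e^{-t}/M$ have total mass at most $e^{-t}$. So the positive part of $\log(1/(M\pi_r))$ has second moment at most $2$ under $\pi$, and Minkowski's inequality applies.

Let $E_b$ be the restriction of $E$ to $\mathcal K_b$, and let $c_b^2=\sum_{\gamma\in T_b}(p_\gamma+q_\gamma)$. If $c_b=0$, then $D(E_b)=0$. Otherwise, for labels in $T_b$, set
$$
\tilde y_i=y_i\log\big(q(i)/c_b^2\big),\qquad \tilde s_l=s_l\log\big(p(l)/c_b^2\big),
$$
with $0\log0=0$, and set the other entries to zero. The constant $\log c_b^2$ cancels in $D$, so
$$
D(E_b)=\tilde y^\top E_bs-y^\top E_b\tilde s .
$$
The numbers $p_\gamma/c_b^2$ and $q_\gamma/c_b^2$, for $\gamma\in T_b$, form a probability vector with at most $8m$ entries. Hence $\|\tilde y\|^2+\|\tilde s\|^2\le c_b^2\log^2(33m)$, and
$$
|D(E_b)|\le\log(33m)\;c_b\,\big(\|E_bs\|^2+\|E_b^\top y\|^2\big)^{1/2}.
$$
The second-moment assumption gives
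$$
\mathbb E\sum_bc_b^2\le\frac\kappa n\,k\cdot4N\le12\kappa,\qquad
\mathbb E\sum_b\big(\|E_bs\|^2+\|E_b^\top y\|^2\big)\le\frac{2\kappa}n\|E\|_F^2 .
$$
The Cauchy–Schwarz inequality now yields (3).

Let $m_t=12\cdot4^t$ for $t\ge0$. Let $E^{(t)}$ be the restriction of $Q$ to the positions of $\mathcal K(m_t)$ that belong to no earlier $\mathcal K(m_{t'})$. Then $Q=\sum_tE^{(t)}$, and the sum is finite. We have $\|E^{(0)}\|_F\le\sqrt n$ and, by Lemma 4.4, $\|E^{(t)}\|_F\le2^{1-t}\sqrt n$ for $t\ge1$. Summing (3) gives
$$
\mathbb E|D(Q)|\le\sqrt{24}\,\kappa\,(3\log396+4\log4)<116\,\kappa ,
$$
which proves the upper bound in Theorem 3.5. ∎

### 4.4. Proof of Theorem 3.6

Let $f(t)=2-2\cos(\pi t/n)$, so that $\lambda_l=f(l-1)$. We first show that, for $0\le a<a+\delta\le n$,
$$
\sum_{\substack{l-1\in[a,\,a+\delta]\\ |i-l|\ge4\delta+k}}P_{il}\le4k. \tag{4}
$$
Let $J=[f(a),f(a+\delta)]$, and consider a pair in the sum with $i>l$. Weyl's inequalities give $\mu_i\ge\lambda_{i-k}\ge f(a+4\delta)$, and $a+4\delta\le n$.

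Put $b=a+\delta$. Since $f'$ is concave and nonnegative on $[0,n]$, we have $f'(b+t)\ge f'(b)(1-t/(3\delta))$ for $0\le t\le3\delta$, and $f'(b-t)\le f'(b)(1+t/(3\delta))$ for $0\le t\le\delta$. Integrating,
$$
f(b+3\delta)-f(b)\ge\tfrac32\,\delta f'(b)\ge\tfrac76\,\delta f'(b)\ge|J| .
$$
Thus $\mu_i\notin J^*$. The case $i<l$ is symmetric, using $\mu_i\le\lambda_{i+k}$. Lemma 4.2 gives (4).

For the first bound, we may assume $21k<w\le n$, since it is trivial otherwise. Split $[0,n]$ into $\lceil4n/(w-k)\rceil\le5n/(w-k)$ equal intervals. Their length satisfies $4\delta+k\le w$. By (4), the sum is at most $20kn/(w-k)\le21kn/w$.

For the second bound, let $d=c+1-l$, so that $i>c$ implies $i-l\ge d$. The columns with $d\le5k$ contribute at most $5k$. If $c>5k$, cover $[5k,c]$ by at most $1+\log(c/k)/\log(6/5)$ subintervals $[d_0,d_0+\delta]$ with $0<\delta\le d_0/5$. Since $d_0\ge4\delta+k$, each contributes at most $4k$ by (4). Finally, $4/\log(6/5)<22$. ∎

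### 4.5. Extension to products of Cauchy factors

Ailon [16] used entropy to bound the number of $2\times2$ unitary gates in a Fourier transform. Theorem 3.5 extends this potential argument to factors that may be fully dense.

**Corollary 4.5.** *Let $A=Q_R\cdots Q_1$, where each $Q_t$ is a $k$-transition or a limit of $k$-transitions. No relation between the eigenvalues of different factors is assumed. If $A_{il}^2\le\nu/n$ for all $i,l$, then*
$$
R\ge\frac{\log(n/\nu)}{\log k+116}.
$$

*Proof.* Let $s$ be a uniformly random canonical vector. Each $Q_t\cdots Q_1s$ has second moment $I/n$, while $H(s)=0$ and $H(As)\ge\log(n/\nu)$. Apply Theorem 3.5, which passes to limits by continuity, to each factor. ∎

The DCT matrix satisfies the hypothesis with $\nu=2$.

## 5. Examples

**Extremal transitions.** Let $W$ be a Hadamard matrix of order $k$. We show that $I_j\otimes F_m\otimes W$ is a limit of $k$-transitions with both spectra simple.

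Take $\Lambda$ and $v$ from Proposition 2.3. Let $\Lambda'=\bigoplus_{p=1}^j(\Lambda+ptI)$, let $v'=(v,\dots,v)$, and let $t\to\infty$. An eigenvector of $\Lambda'+v'v'^\top$ with eigenvalue $pt+O(1)$ has entries $O(1/t)$ outside the $p$th block. Its $p$th block is therefore an eigenvector of $\Lambda+vv^\top$ up to a residual $O(1/t)$. That matrix has a simple spectrum, so the transitions converge to $I_j\otimes F_m$, up to signs.

For fixed large $t$, let $\Delta=\operatorname{diag}(1,\dots,k)$ and
$$
\tilde L=\Lambda'\otimes I_k+\eta\,I\otimes\Delta,\qquad L=\tilde L+v'v'^\top\otimes(I_k+\epsilon\,W^\top\Delta W).
$$
The update has rank $k$. For small $\eta>0$, the matrix $\tilde L$ is diagonal with distinct entries. At $\eta=0$, the eigenvectors of $L$ are tensor products of eigenvectors of $\Lambda'+(1+\epsilon r)v'v'^\top$ with the $r$th row of $W$. Their eigenvalues are distinct for small $\epsilon>0$, because each eigenvalue of $\Lambda'+\rho v'v'^\top$ increases strictly with $\rho$. Letting $\eta\to0$, then $\epsilon\to0$, then $t\to\infty$ proves the claim.

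For $j=1$, no limit is needed if multiplicities are allowed: $F_m\otimes W$ is the $k$-transition of $\Lambda\otimes I_k$ and $(\Lambda+vv^\top)\otimes I_k$. These matrices prove the optimality claims.

- *Theorem 3.1.* Let $n=jmk$ with $m\ge2$. The overlap matrix of $I_j\otimes F_m\otimes W$ has the singular values $|1-2d/m|$, each repeated $j$ times, together with zeros. Hence $\sigma_{j+1}=1-2/m=1-2kj/n$.
- *Theorem 3.4.* All rows of $F_{n/k}$ have the same multiset of moduli, and the $r$th largest is at least $2/(\pi r)$. The best approximation of $F_{n/k}\otimes W$ with $mkn$ entries thus keeps $mk$ entries per row. It loses at least $n\sum_{r=m+1}^{2m}4/(\pi r)^2\ge n/(\pi^2m)$.
- *Corollary 3.2 and Theorem 3.5.* The matrix $F_2\otimes W$ is a Hadamard matrix of order $2k$. It attains $k=n/2$, and it raises the entropy of every canonical vector by $\log2k$.
- *Corollary 4.5.* For $n=(2k)^R$, the Hadamard matrix $(F_2\otimes W)^{\otimes R}$ is a product of $R$ permuted copies of $I_{n/(2k)}\otimes F_2\otimes W$. The order $\log n/\log2k$ is therefore attained.

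**The DST-IV.** Add a self-loop of weight $2$ at the first vertex of the path. Let $\theta_l=\pi(l-1)/n$ and $\varphi_i=\pi(i-\frac12)/n$. The eigenvectors before and after the update are
$$
u_l(t)=\sqrt{2/n}\,\chi_l\cos\big(\theta_l(t-\tfrac12)\big),\qquad x_i(t)=\sqrt{2/n}\,\sin\big(\varphi_i(t-\tfrac12)\big),
$$
where $\chi_1=1/\sqrt2$ and $\chi_l=1$ otherwise. From $(\mu_i-\lambda_l)Q_{il}=2x_i(1)u_l(1)$ and $\mu_i=2-2\cos\varphi_i$, we obtain
$$
Q_{il}=\frac{\chi_l}{2n}\Big(\csc\frac{\varphi_i-\theta_l}2+\csc\frac{\varphi_i+\theta_l}2\Big).
$$
The first term has modulus at least $\chi_l/(\pi|i-l+\frac12|)$, and these bounds sum to $\frac2\pi n\log n-O(n)$. With $p=i+l-\frac32$, the second term is at most $1/(2\min(p,2n-p))$. Each value of $p$ occurs at most $2\min(p,2n-p)$ times, so the second terms sum to at most $2n$. This completes the proof of Theorem 3.3.

## 6. Conclusion

We bounded how far a rank-$k$ update can move an eigenbasis, assuming only that the original eigenvalues have multiplicity at most $k$. The overlap matrix satisfies $\sigma_{j+1}\ge1-2kj/n$, and an updated eigenvector involves $O(k)$ original ones in the average senses of Section 3. Among rank-one updates of the path with simple spectrum, the DST-IV is, to leading order in the $\ell_1$ norm of the transition, as far from the DCT as possible.

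Two constants remain open. We do not know the best constant in Corollary 3.2; the examples $F_m\otimes W$ show that $6$ cannot be replaced by a number below $3$. Our extremal examples for Theorem 3.1 also vary the base matrix, and the optimal slope in (1) for the fixed path graph may be smaller.
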